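\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\top}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lift}[1]{[\![#1]\!]}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Dichotomy Theorem for Low Rank Decomposition and Its Application in Color Image Approximation}
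\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we classify the bilinear products of matrix entries for which least squares low rank decomposition is tractable. If the product is an orthogonal sum of real, complex and quaternion matrix products, then singular value decompositions solve the problem and every local minimizer is global. We prove that for every other product there are spurious local minimizers at rank two, and the optimal value is NP-hard to approximate within some constant factor. One closure condition on the multiplication operators decides which case occurs. In particular, unless P${}={}$NP, the best low rank pure quaternion approximation of a color image has no polynomial time approximation scheme. The same holds for quaternions with unequal channel weights, for octonions and for dual quaternions.
\end{abstract}

\section{Introduction}

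In 1936, Eckart and Young \cite{EY36} showed that a truncated singular value decomposition (SVD) is a best low rank approximation. In 1989, Baldi and Hornik \cite{BH89} showed that the factorized form of this problem has no spurious local minimizers, i.e., no local minimizers that fail to be global. Quaternion matrices also have an SVD \cite{Zh97}, and a pure quaternion can store a color pixel \cite{Sa96}. In 2020, Chen, Qi, Zhang and Xu \cite{CQZX20} used these facts to fit a product $AB$ of two thin quaternion matrices to a color image. Their low rank quaternion decomposition (LRQD) algorithm rests on the formula $A^*(AB-D)$ for the gradient of $\frac12\|AB-D\|_F^2$ in $B$. They proved that bounded iterates converge to a stationary point.

Their algorithm and its convergence proof make sense for any bilinear rule for multiplying entries, and color image processing offers many rules. One may take another algebra, or a tensor product defined by a transform \cite{KHAN21}. One may weight the color channels, as Chen and Ng \cite{CN22} do, or ignore the real part of $AB$. One may also require the approximation to be pure, so that it is again a color image. This last problem was posed by Song, Ding and Ng \cite{SDN21}, who proposed a local method for it. For which of these models can we find a global minimizer, and not just a stationary point?

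The closest results that we know concern the optimality of truncation. Mor \cite{Mo25} characterized the tubal tensor products that have an Eckart--Young theorem. Recently, Hoyos and Kileel \cite{HK26} showed, for a class of $*$-algebras with an SVD, that truncation is optimal exactly when the inner product satisfies adjoint identities. These theorems concern associative algebras, and failure of truncation does not exclude success of another method. On the negative side, weighted low rank approximation can have spurious local minimizers \cite{SJ03} and is NP-hard \cite{GG11}, and quadratic optimization over Grassmannians is NP-hard \cite{LLY24}. In those reductions the weights or the quadratic form are part of the input. In our question the product and the norm are fixed, all entries are observed, and only the data and the rank vary.

In this paper, we answer the question for all bilinear products, with no assumption of associativity, a unit or an involution. The products built from real, complex and quaternion matrix multiplication are the only ones without spurious local minimizers. Unless P${}={}$NP, they are also the only ones with a polynomial time approximation scheme. The proof applies to the pure quaternion problem as well, and shows that it is NP-hard to approximate.

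The next section contains the notation and three known theorems. The model and the dichotomy theorem are stated in Section 3. In Section 4, we give a test for the two cases, relate it to the gradient formula of \cite{CQZX20}, and apply it to color images. The negative half of the theorem, which is the new part, is proved in Section 5. Section 6 comments on its scope.

\section{Preliminary}

\subsection{Products}

We denote the real numbers, the complex numbers and the quaternions by $\R$, $\mathbb C$ and $\HH$. Let $U$ and $V$ be real vector spaces of dimensions $a$ and $b$, and let $W$ be a Euclidean space. A \emph{product} is a bilinear map $\mu:U\times V\to W$. We assume that its values span $W$, and that no nonzero element of $U$ or $V$ has zero product with everything. Every nonzero bilinear map reduces to this case by passing to quotients of $U$ and $V$ and a subspace of $W$.

\begin{Def}
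A product is \emph{classical} if there are $\K_t\in\{\R,\mathbb C,\HH\}$, linear isomorphisms $U\cong\bigoplus_t\K_t^{p_t\times q_t}$ and $V\cong\bigoplus_t\K_t^{q_t\times s_t}$, and a linear isometry of $W$ onto $\bigoplus_t\K_t^{p_t\times s_t}$ with the Frobenius norm, which turn it into matrix multiplication in each summand.
\end{Def}

Quaternion multiplication and channelwise multiplication on $\R^3$ are classical with their usual norms. So are the reduced biquaternions $\mathbb C\oplus\mathbb C$ and the split quaternions $\R^{2\times2}$.

For $A\in U^{m\times r}$ and $B\in V^{r\times n}$, define $AB\in W^{m\times n}$ by $(AB)_{ij}=\sum_k\mu(A_{ik},B_{kj})$. Let $\mathcal R_r$ be the set of these matrices. For $X\in W^{m\times n}$, let $\|X\|_F^2=\sum_{i,j}|X_{ij}|^2$ and
$$\rho(X)=\dim(\text{real span of the rows of }X)+\dim(\text{real span of the columns of }X).$$
For $X\in\mathcal R_r$, the two terms are at most $ra$ and $rb$.

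A projector always means an orthogonal projector. The spectral norm is $\|\cdot\|_\op$, and $M_s(\mathcal B)$ is the set of $s\times s$ block matrices with blocks in $\mathcal B$.

\subsection{Three Known Theorems}

The first is the structure theorem for real matrix $*$-algebras; see \cite{MM10}.

\begin{Thm}\label{star}
Let $\mathcal L$ be an algebra of operators on a Euclidean space that contains $I$ and is closed under transposition. Then the space can be identified isometrically with $\bigoplus_t\K_t^{n_t\times s_t}$, where $\K_t\in\{\R,\mathbb C,\HH\}$, so that $\mathcal L=\bigoplus_t\K_t^{n_t\times n_t}$ acts by left multiplication.
\end{Thm}

The second is the expansion property that follows from Selberg's eigenvalue bound; see \cite[Section 4.4]{Lu94}.

\begin{Thm}\label{selberg}
Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. There is an absolute constant $K$ such that, for every prime $q$, every vector $\xi$ in an orthogonal representation of $SL_2(\mathbb F_q)$ is within distance $K(|g_1\xi-\xi|+|g_2\xi-\xi|)$ of its average over the group.
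\end{Thm}

The third is the inapproximability of maximum cuts \cite{AK00,BK99}.

\begin{Thm}\label{maxcut}
There is $\epsilon_0>0$ such that it is NP-hard, given a graph with $\nu$ vertices and maximum degree three, to compute the size of a maximum cut with error at most $\epsilon_0\nu$.
\end{Thm}

\section{A Low Rank Decomposition Model}

Given a data matrix $D\in W^{m\times n}$ and a positive integer $r$, consider
\begin{equation}\label{model}
\inf_{A\in U^{m\times r},\,B\in V^{r\times n}}\ f(A,B)\equiv\frac12\|AB-D\|_F^2.
\end{equation}
Its value is $\frac12\dist(D,\mathcal R_r)^2$. For $\lambda>0$ and any inner products on $U$ and $V$, consider also the iteration
\begin{equation}\label{alg}
A^+=\arg\min_{A'}\Big\{f(A',B)+\frac\lambda2\|A'-A\|_F^2\Big\},\quad
B^+=\arg\min_{B'}\Big\{f(A^+,B')+\frac\lambda2\|B'-B\|_F^2\Big\}.
\end{equation}
For the quaternion product, these are the model and the algorithm of \cite{CQZX20} with all pixels observed.

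In statements about complexity, $\mu$ is fixed and has real algebraic structure constants with respect to bases of $U$ and $V$ and an orthonormal basis of $W$. The input consists of $r$ and a matrix $D$ with rational coordinates. Our main theorem is the following.

\begin{Thm}\label{main}
Let $\mu$ be a product.

(1) If $\mu$ is classical, then for all $D$ and $r$, problem (\ref{model}) is solved by truncated SVDs, and every local minimizer of $f$ is global.

(2) If $\mu$ is not classical, then there is $\epsilon>0$ such that it is NP-hard to compute $\dist(D,\mathcal R_r)^2$ with error at most $\epsilon\|D\|_F^2$. The same holds for $\dist(D,\mathcal X_r)^2$, for any sets $\mathcal X_r\subseteq W^{m\times n}$ with
\begin{equation}\label{sandwich}
\mathcal R_r\subseteq\mathcal X_r\subseteq\{X:\rho(X)\le r(a+b)\}.
\end{equation}

(3) If $\mu$ is not classical, then there is $D\in W^{8a\times4b}$ such that $f$ has a spurious local minimizer for $r=2$. From all starting points in a neighborhood of it, the iteration (\ref{alg}) converges to a point that is not a global minimizer.
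\end{Thm}

Since $\dist(D,\mathcal X_r)\le\|D\|_F$, part (2) implies that approximation within the factor $1+\epsilon$ is NP-hard. Parts (2) and (3) are proved in Section 5. Part (1) is essentially known \cite{BH89,EY36,Zh97}. We include an argument that covers the three fields at once.

\begin{proof}[Proof of Theorem \ref{main}(1)]
The problem splits into independent problems for ordinary matrices over the $\K_t$, with inner dimensions $rq_t$. Each is solved by a truncated SVD. Let $(A,B)$ be a local minimizer of one of them, with inner dimension $k$, and suppose that $R=D-AB\ne0$. Stationarity gives $A^*R=0$ and $RB^*=0$. Let $\sigma=\|R\|_\op$, and take unit vectors with $Ry=\sigma x$ and $R^*x=\sigma y$. Then $A^*x=0$ and $By=0$. The second order condition in the direction $(xz^*,z'y^*)$, where $z,z'\in\K_t^k$, is
$$|B^*z|^2+|Az'|^2\ge2\sigma\operatorname{Re}(z^*z').$$
Rescaling $z$ gives $\sigma\operatorname{Re}(z^*z')\le|B^*z|\,|Az'|$. Taking $z=z'$ shows that $A$ has rank $k$. Taking $w=Az'$ and $z=A^*w$ shows that $|(AB)^*w|\ge\sigma|w|$ on the range of $A$. Hence $AB$ has $k$ singular values that are at least $\sigma$. Its row and column spaces are orthogonal to those of $R$, so it is a truncated SVD of $D$.
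\end{proof}

\section{The Gradient Formula and A Test for Classical Products}

Let $L_u=\mu(u,\cdot):V\to W$ and $\Lambda=\{L_u:u\in U\}$. Fix a basis $S_1,\dots,S_a$ of $\Lambda$. From now on, $V$ carries the inner product $\sum_\alpha\langle S_\alpha v,S_\alpha v'\rangle$, and $\T$ denotes the corresponding transpose. Thus
\begin{equation}\label{normal}
\sum_{\alpha=1}^aS_\alpha^\T S_\alpha=I.
\end{equation}
This normalization is familiar from operator scaling \cite{Gu04}. If $\dagger$ is the transpose for another inner product on $V$, then
\begin{equation}\label{dagger}
S^\T=\Gamma_0^{-1}S^\dagger,\qquad\text{where }\ \Gamma_0=\sum_\alpha S_\alpha^\dagger S_\alpha.
\end{equation}

The test below says that $\Lambda$ is a ternary algebra in the sense of Hestenes \cite{He62}. Its proof is the standard linking algebra argument.

\begin{Prop}\label{test}
A product is classical if and only if $\Lambda\Lambda^\T\Lambda\subseteq\Lambda$.
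\end{Prop}
\begin{proof}
For a classical product, let $\dagger$ refer to the Frobenius inner product on $V$. Then $\Lambda^\dagger\Lambda$ and $\Gamma_0^{-1}$ lie in the algebra of left multiplications by $\bigoplus_t\K_t^{q_t\times q_t}$, and (\ref{dagger}) gives the inclusion.

Conversely, assume the inclusion. Then
$$\mathcal L=\begin{pmatrix}\operatorname{span}\Lambda\Lambda^\T&\Lambda\\ \Lambda^\T&\operatorname{span}\Lambda^\T\Lambda\end{pmatrix}$$
is an algebra on $W\oplus V$ that is closed under transposition. It contains the invertible element $\diag(\sum_\alpha S_\alpha S_\alpha^\T,I)$, and hence the identity. It also contains the projector onto $V$. Apply Theorem \ref{star}, and diagonalize this projector by a unitary matrix in each summand. Then $W$, $V$ and the corner $\Lambda\cong U$ have the required form.
\end{proof}

For an algebra, tractability turns out to mean associativity together with the gradient formula of \cite{CQZX20}.

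\begin{Cor}\label{algebra}
Let $U=V=W$ be a real algebra with a unit and an inner product. Its product is classical if and only if it is associative and for each $u$ there is $u^*$ such that $\langle uv,w\rangle=\langle v,u^*w\rangle$ for all $v$ and $w$. The latter condition says that $\partial f/\partial B=A^*(AB-D)$.
\end{Cor}
\begin{proof}
Let $\dagger$ refer to the given inner product. If $L_uL_v=L_w$, then evaluation at the unit gives $w=uv$. So the two conditions say that $\Lambda\Lambda\subseteq\Lambda$ and $\Lambda^\dagger\subseteq\Lambda$. If they hold, then $\Gamma_0^{-1}\in\Lambda$, and Proposition \ref{test} applies. Conversely, let $\Lambda\Gamma_0^{-1}\Lambda^\dagger\Lambda\subseteq\Lambda$. Since $I\in\Lambda$, we get $\Lambda\Gamma_0^{-1}\subseteq\Lambda$, with equality by dimension. Hence $\Lambda\Lambda^\dagger\Lambda\subseteq\Lambda$, which gives both conditions.
\end{proof}

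\begin{Cor}\label{examples}
Parts (2) and (3) of Theorem \ref{main} apply to

(a) the octonions and the dual quaternions, with any inner product;

(b) the weighted quaternion product $\mu(u,v)=Z(uv)$, where $Z:\HH\to W$ is a real linear surjection of rank at least three that is not a multiple of an isometry.
\end{Cor}
\begin{proof}
(a) The octonions are not associative. If $u$ is the dual unit and $u^*$ exists, then $u^*u$ is nilpotent. This is impossible, since $L_{u^*u}=L_u^\dagger L_u$ is symmetric and nonzero.

(b) Let $\dagger$ refer to the usual inner product on $\HH$, and take the basis of $\Lambda$ given by $1,\ii,\jj,\kk$. Then $\Gamma_0$ is symmetric and commutes with all left multiplications of $\HH$, so it is a scalar. If $\mu$ were classical, we would have $\Lambda Z^\dagger Z\subseteq\Lambda$. The matrix $Z^\dagger Z$ is not a scalar, so it has a spectral projector $\theta$ of rank one or two, and $\Lambda\theta\subseteq\Lambda$. Nonzero elements of $\Lambda$ have rank at least three. Thus $\Lambda\theta=0$, which contradicts (\ref{normal}).
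\end{proof}

Case (b) covers unequal positive channel weights. With $Z=\operatorname{Im}$, it covers the model in which only the three color channels of $AB$ are compared with the image. We next treat the problem of \cite{SDN21}, where the real part must vanish.

\begin{Thm}\label{pure}
There is $\epsilon>0$ such that it is NP-hard, given a rational pure quaternion matrix $D$ and an integer $k$, to compute
$$\min\{\|X-D\|_F^2:\ \operatorname{Re}X=0,\ \operatorname{rank}X\le k\}$$
with error at most $\epsilon\|D\|_F^2$.
\end{Thm}
\begin{proof}
Let $W=\operatorname{Im}\HH$, $U=\R\oplus W$, $V=W\oplus\R$ and $\mu((s,u),(v,t))=sv+ut$. Then $a=b=4$. Take the basis $S_1(v,t)=v$ and $S_u(v,t)=ut$ for $u=\ii,\jj,\kk$. The map $S_\ii S_\ii^\T S_1$ sends $(v,t)$ to $\frac13\langle\ii,v\rangle\ii$, so it is not in $\Lambda$. Hence $\mu$ is not classical.

Let $\mathcal X_r$ be the set of pure matrices of quaternion rank at most $2r$. By \cite[Theorem 3.1]{CQZX20}, these are the pure matrices $X=A'B'$ with $A'\in\HH^{m\times2r}$ and $B'\in\HH^{2r\times n}$. Thus $\mathcal R_r\subseteq\mathcal X_r$. For such an $X$, the real span of the rows of $A'$ and the real span of the columns of $B'$ annihilate each other under the nondegenerate real bilinear form $\operatorname{Re}\sum_lx_ly_l$ on $\HH^{2r}$. Their dimensions therefore add up to at most $8r$, and so $\rho(X)\le8r$. This is (\ref{sandwich}), and Theorem \ref{main}(2) applies.
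\end{proof}

\section{Complexity and Landscape Analysis}

In this section, $\mu$ is not classical. We first extract from the failure of Proposition \ref{test} a single operator $c$. We use it to build a data matrix whose approximation problem simulates a quadratic function $\varphi$ of several matrices. One choice of $\varphi$ encodes maximum cuts. Another has two separated peaks of different heights.

\subsection{The Data Matrix}

Let
$$\A=\{z\in\operatorname{End}(V):\Lambda z\subseteq\Lambda,\ \Lambda z^\T\subseteq\Lambda\},\qquad\mathcal S=\operatorname{span}\Lambda^\T\Lambda.$$
Both spaces are closed under transposition, $\A$ is an algebra containing $I$, and $\A\mathcal S\A\subseteq\mathcal S$. By (\ref{normal}), $\A\subseteq\mathcal S$. By Proposition \ref{test}, $\A\ne\mathcal S$. Let $\E$ be the projector of $\operatorname{End}(V)$ onto $\A$ for the Frobenius inner product. Left and right multiplications by elements of $\A$ preserve $\A$ and $\A^\perp$. So $\E$ commutes with them, as it does with transposition. We apply $\E$ blockwise to block matrices.

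Write $I$ as a sum of minimal projectors of $\A$. For two of them, $e$ and $e'$, possibly equal, there is
$$c=ece'\in\mathcal S\cap\A^\perp,\qquad\|c\|_F=1.$$
Regard $\mathcal D=e\A e$ as an algebra of operators on $eV$. By minimality and the spectral theorem, its symmetric elements are real scalars. The same is true for $e'$. Since $\E$ preserves traces,
\begin{equation}\label{Ecc}
\E(cc^\T)=\frac e{\tr e},\qquad\E(c^\T c)=\frac{e'}{\tr e'}.
\end{equation}

Fix $N\ge2$; we will only need $N=2$ and $N=11$. An \emph{instance} consists of a positive integer $d$, real $d\times d$ matrices $Z_{ij}$ with $\|Z_{ij}\|_\op\le1$ for $1\le i<j\le N$, and numbers $h_1,\dots,h_N\in[-N,N]$. A \emph{configuration} is a tuple $p=(p_1,\dots,p_N)$ of symmetric elements of $M_d(\mathcal D)$ with $0\preceq p_i\preceq I$. We embed real matrices in $M_d(\mathcal D)$ by $X\mapsto X\otimes I$, and call $p$ \emph{real} if all $p_i$ are real $d\times d$ projectors. Let $\ntr$ be the trace on $M_d(\mathcal D)$ normalized by $\ntr I=1$, and define
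\begin{equation}\label{phi}
\varphi(p)=\sum_{i<j}\ntr\big(p_iZ_{ij}(I-p_j)Z_{ij}^\T\big)+\sum_ih_i\,\ntr p_i.
\end{equation}
The first sum is nonnegative, and $\varphi(0)=0$.

Constants in $O(\cdot)$ depend only on $\mu$ and $N$, and never on the instance. For operators we use the scaled inner product $\langle X,Y\rangle=d^{-1}\tr(X^\T Y)$ and its norm $\|X\|$. An error term $O(\delta)$ in a matrix equation refers to this norm. All our matrices have order $O(d)$, so $\|X\|=O(\|X\|_\op)$. Also $\|\E X\|_\op=O(\|X\|_\op)$, since $\E$ is a fixed sum of products of left and right multiplications. The number $\delta>0$ below is a sufficiently small constant.

Let $r=Nd$ and $n=2rb$, and identify $\R^n$ isometrically with $V^{2r}$. We view a row $x\in W^n$ as a linear map $\R^n\to W$, so that real $n\times n$ matrices act on rows from the right. Its Euclidean norm is $|x|$. Let $\Lambda^{2r}\subseteq W^n$ be the space of block rows with $2r$ blocks in $\Lambda$. We view $B\in V^{r\times n}$ as a map $\R^n\to V^r$. Then the possible rows of $AB$ form the space $\Lambda^rB$.

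For a real $r\times r$ matrix $X$, put
$$\lift X=\begin{pmatrix}0&X\otimes c\\X^\T\otimes c^\T&0\end{pmatrix}\in M_{2r}(\A^\perp),\qquad\text{so that}\quad\|\lift X\|^2=2\|X\|^2.$$
Let $\lambda_i=(b+1)^i$ and $J=\diag(\lambda_1I_d,\dots,\lambda_NI_d)$. Let $Z$ be the strictly upper block triangular matrix with blocks $Z_{ij}$. Define
$$C=\lift J,\qquad T=\delta\lift Z,\qquad\Gamma=I+\kappa C,$$
where $\kappa>0$ is chosen as follows. Write $c=\sum_{\alpha,\beta}\hat c_{\alpha\beta}S_\alpha^\T S_\beta$, and let
$$\Phi=I+\kappa\begin{pmatrix}0&J\otimes\hat c\\J\otimes\hat c^\T&0\end{pmatrix}.$$
Fix $\kappa$, depending only on $\mu$ and $N$, so that the eigenvalues of $\Gamma$ and $\Phi$ lie in $[\frac12,\frac32]$.

Let $s_1,\dots,s_{2ra}$ be the basis of $\Lambda^{2r}$ formed by the rows with a single nonzero block $S_\alpha$, ordered by position and then by $\alpha$. The rows $t_k=\sum_l(\Phi^{1/2})_{kl}s_l$ form another basis, and $\sum_kt_k^\T t_k=\Gamma$ by (\ref{normal}). Hence
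\begin{equation}\label{frame}
x_k=t_k\Gamma^{-1/2}\quad\text{satisfy}\quad\sum_kx_k^\T x_k=I.
\end{equation}
The Gram matrix of the $x_k$ has spectral norm $O(1)$, because this holds for the $s_k$. Let $y_1,\dots,y_{2ra}$ be an orthonormal basis of $\Lambda^{2r}\Gamma^{1/2}$, and let $\Pi$ be the projector of $W^n$ onto this space.

Partition a symmetric $n\times n$ matrix $\Theta$ into $2N\times2N$ blocks $\Theta_{ij}$ acting on $\R^d\otimes V$. For $i\le N$, let $p_i(\Theta)$ be the compression of $I-\Theta_{ii}$ to $\R^d\otimes eV$. If $\Theta$ is a projector in $M_{2r}(\A)$, then $p(\Theta)$ is a configuration. Define the affine function
$$\ell(\Theta)=\frac{\|T\|^2-\|C+T\|^2+2\langle\Theta,C^2+CT+TC\rangle}{2\delta^2}+\sum_ih_i\,\ntr p_i(\Theta)=\ell_0+\langle H_0,\Theta\rangle.$$
Here $H_0$ is symmetric, and $|\ell_0|$ and $\|H_0\|_\op$ are $O(\delta^{-2})$. For a projector $\Theta$, write
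$$\Theta'=I-\Theta,\qquad\Delta=\Theta C+C\Theta-C=\Theta C\Theta-\Theta'C\Theta'.$$
We have $\|\Theta C\|^2=\langle\Theta,C^2\rangle$ and $\langle\Theta C,C\Theta\rangle=\|\Theta C\Theta\|^2$. Expanding $\|\Delta-T\|^2$ thus gives
\begin{equation}\label{ell}
\ell(\Theta)=\frac{\|T\|^2-\|\Delta-T\|^2+2\|\Theta C\Theta\|^2}{2\delta^2}+\sum_ih_i\,\ntr p_i(\Theta).
\end{equation}

Finally, let $\tau=\delta^8$ and $H=\Gamma^{-1/2}H_0\Gamma^{-1/2}$. The data matrix $D\in W^{4ra\times n}$ has the rows
\begin{equation}\label{data}
y_k\quad\text{and}\quad x_k\Big(I+\frac\tau2H\Big),\qquad k=1,\dots,2ra.
\end{equation}
The rows $y_k$ and $x_k$ will force a good approximation to correspond to a projector $\Theta\in M_{2r}(\A)$ with $\Theta C\Theta\approx0$. On such projectors, (\ref{ell}) shows that the affine function $\ell$ acts as a quadratic one. This use of separated scales is similar in spirit to the perturbation gadgets of \cite{KKR06}.

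\subsection{The Simulation}

Let $L$ be a subspace of $W^n$, and let $P$ be the projector onto it. Let $Q$ be the projector of $\R^n$ whose kernel is the common kernel of the rows in $L$. Put $\rho(L)=\dim L+\tr Q$, and call $L$ \emph{admissible} if $\rho(L)\le r(a+b)$. If $L$ is the real span of the rows of $X$, then $\rho(L)=\rho(X)$.

Let $\err(L)$ be the sum of the squared distances from the rows of $D$ to $L$. Then $\|X-D\|_F^2\ge\err(L)$ whenever the rows of $X$ lie in $L$, and
\begin{equation}\label{varpro}
\min_A\|AB-D\|_F^2=\err(\Lambda^rB).
\end{equation}
We define the score $F(L)$ by
\begin{equation}\label{score}
\err(L)=\|D\|_F^2-r(a+b)-\tau d\,\big(F(L)-\ell_0\big).
\end{equation}

For admissible $L$, define $\eta\ge0$ by
\begin{equation}\label{eta}
d\eta^2=\big(r(a+b)-\rho(L)\big)+\|(I-\Pi)P\|_F^2+\sum_k|x_kQ-Px_k|^2.
\end{equation}
The map $x\mapsto xQ$ is a projector of $W^n$ whose range contains $L$. By (\ref{frame}), this gives $\sum_k|Px_k|^2=\tr Q-\sum_k|x_kQ-Px_k|^2$. Also $\sum_k|Py_k|^2=\dim L-\|(I-\Pi)P\|_F^2$. Therefore
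\begin{equation}\label{identity}
\sum_k|Py_k|^2+\sum_k|Px_k|^2=r(a+b)-d\eta^2.
\end{equation}
In particular, $\eta=O(1)$. Put $\theta=\Gamma^{-1/2}Q\Gamma^{-1/2}$, and let $\Theta(L)\in M_{2r}(\A)$ be the spectral projector of $\E\theta$ for the eigenvalues greater than $\frac12$.

\begin{Lem}\label{round}
For admissible $L$ and $\Theta=\Theta(L)$, the norms of $\theta-\E\theta$, $\E\theta-\Theta$ and $\Theta C\Theta$ are $O(\eta)$.
\end{Lem}
\begin{proof}
We have
$$\dist(x_kQ,\Lambda^{2r}\Gamma^{1/2})\le|x_kQ-Px_k|+|(I-\Pi)Px_k|.$$
By (\ref{eta}) and the bound on the Gram matrix of the $x_k$, the squares of these distances add up to $O(d\eta^2)$. Since $x_kQ\Gamma^{-1/2}=t_k\theta$, the same bound holds for $\sum_k\dist(t_k\theta,\Lambda^{2r})^2$. Since $\Phi\succeq\frac12I$, it holds for $\sum_k\dist(s_k\theta,\Lambda^{2r})^2$. The last expression is the sum of $\dist(S_\alpha z,\Lambda)^2$ over all $\alpha$ and all $b\times b$ blocks $z$ of $\theta$. The fixed positive semidefinite quadratic form
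$$z\mapsto\sum_\alpha\big(\dist(S_\alpha z,\Lambda)^2+\dist(S_\alpha z^\T,\Lambda)^2\big)$$
on $\operatorname{End}(V)$ has kernel $\A$, and $\theta$ is symmetric. Hence $\theta_0=\E\theta$ satisfies $\|\theta-\theta_0\|=O(\eta)$.

From $Q^2=Q$ we get $\theta\Gamma\theta=\theta$. Both $\theta$ and $\theta_0$ have spectral norm $O(1)$, so
$$(\theta_0-\theta_0^2)-\kappa\,\theta_0C\theta_0=O(\eta).$$
The first term lies in $M_{2r}(\A)$ and the second in $M_{2r}(\A^\perp)$. Thus each is $O(\eta)$. A real number $z$ is within $2|z-z^2|$ of the nearer of $0$ and $1$. This gives $\theta_0-\Theta=O(\eta)$, and then $\Theta C\Theta=O(\eta)$.
\end{proof}

\begin{Lem}\label{upper}
If $\Theta\in M_{2r}(\A)$ is a projector and $\|\Theta C\Theta\|\le\delta^2$, then $\ell(\Theta)\le\varphi(p(\Theta))+O(\delta)$.
\end{Lem}
\begin{proof}
If $\|\Delta-T\|>\|T\|$, this follows from (\ref{ell}), since the first sum in (\ref{phi}) is nonnegative. So assume that $\|\Delta-T\|\le\|T\|$. Then $\Delta=O(\delta)$. We have $\Delta=-\Theta'C\Theta'+O(\delta^2)$, and $X\mapsto\Theta'X\Theta'$ is a projector on the space of matrices. Hence
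\begin{equation}\label{u1}
\|T\|^2-\|\Delta-T\|^2\le\|\Theta'T\Theta'\|^2+O(\delta^3).
\end{equation}

Next, $\Theta C^2-C^2\Theta=\Delta C-C\Delta=O(\delta)$. Applying $\E$ and (\ref{Ecc}), we see that $\Theta$ commutes up to $O(\delta)$ with
$$\E(C^2)=\diag\Big(J^2\otimes\frac e{\tr e},\ J^2\otimes\frac{e'}{\tr e'}\Big).$$
Let $K_i$ be the projector with diagonal blocks $I_d\otimes e$ in position $i$ and $I_d\otimes e'$ in position $N+i$, and zeros elsewhere. The eigenvalues of $\E(C^2)$ on its range lie in $[\lambda_i^2/b,\lambda_i^2]$. These intervals are disjoint, and the remaining eigenvalues are zero. So $K_i$ is a fixed polynomial in $\E(C^2)$, and $\Theta K_i-K_i\Theta=O(\delta)$.

We have $T=\sum_{i<j}(T^{ij}+(T^{ij})^\T)$, where $T^{ij}=K_iTK_j$ has the single nonzero block $\delta Z_{ij}\otimes c$ in position $(i,N+j)$. Moreover, $\Theta'T^{ij}\Theta'=K_i\Theta'T^{ij}\Theta'K_j+O(\delta^2)$. Matrices of the form $K_iXK_j$ with different ordered pairs $(i,j)$ are orthogonal. Thus
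\begin{equation}\label{u2}
\|\Theta'T\Theta'\|^2=\frac{2\delta^2}d\sum_{i<j}\tr\Big(\Theta'_{ii}(Z_{ij}\otimes c)\,\Theta'_{N+j,N+j}(Z_{ij}\otimes c)^\T\Big)+O(\delta^3).
\end{equation}
The block $(j,N+j)$ of $\Delta$ is $\lambda_j\big(\Theta_{jj}(I_d\otimes c)-(I_d\otimes c)\Theta'_{N+j,N+j}\big)$, and it is $O(\delta)$. So, up to $O(d\delta)$, the trace in (\ref{u2}) equals
$$\tr\Big(\Theta'_{ii}(Z_{ij}\otimes e)\,\Theta_{jj}(I_d\otimes cc^\T)(Z_{ij}^\T\otimes e)\Big).$$
All factors except $I_d\otimes cc^\T$ lie in $M_d(\A)$, so we may replace $cc^\T$ by $\E(cc^\T)=e/\tr e$. With $p=p(\Theta)$, the trace becomes $d\,\ntr(p_iZ_{ij}(I-p_j)Z_{ij}^\T)$. Now combine (\ref{ell}), (\ref{u1}) and (\ref{u2}).
\end{proof}

\begin{Lem}\label{lower}
For every real configuration $p$, there is a real $2r\times2r$ projector $\vartheta$ of rank $r$ such that $\Theta=\vartheta\otimes I$ satisfies
$$\Theta C\Theta=0,\qquad p_i(\Theta)=p_i+O(\delta),\qquad\ell(\Theta)=\varphi(p)+O(\delta).$$
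\end{Lem}
\begin{proof}
Write $p$ also for the $r\times r$ projector $\diag(p_1,\dots,p_N)$, which commutes with $J$. Let $Y$ be strictly upper block triangular, with
$$Y_{ij}=\frac{\lambda_i}{\lambda_i^2-\lambda_j^2}\,p_iZ_{ij}(I-p_j).$$
Let $\vartheta_1$ and $\vartheta_2$ be the projectors onto the ranges of $J(I+\delta Y^\T)p$ and $(I+\delta Y^\T)p$, and put $\vartheta=\diag(I-\vartheta_1,\vartheta_2)$. Then $\vartheta$ has rank $r$, and $\Theta C\Theta=\lift{(I-\vartheta_1)J\vartheta_2}=0$. Since $Y=pY(I-p)$,
$$\vartheta_1=p+\delta(JY^\T J^{-1}+J^{-1}YJ)+O(\delta^2),\qquad\vartheta_2=p+\delta(Y^\T+Y)+O(\delta^2).$$
This gives the second claim, and also
$$\Delta=\lift{J\vartheta_2-\vartheta_1J}=\delta\lift{JY-J^{-1}YJ^2}+O(\delta^2)=\delta\lift{pZ(I-p)}+O(\delta^2).$$
Hence $\|T\|^2-\|\Delta-T\|^2=2\delta^2\|pZ(I-p)\|^2+O(\delta^3)$, and (\ref{ell}) gives the third claim.
\end{proof}

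\begin{Prop}\label{sim}
(1) If $L$ is admissible and $F(L)\ge0$, then $\eta=O(\delta^3)$ and
$$F(L)\le\varphi\big(p(\Theta(L))\big)+O(\delta).$$

(2) For every real configuration $p$, there is a surjective $B:\R^n\to V^r$ such that $L=\Lambda^rB$ satisfies $F(L)=\varphi(p)+O(\delta)$, and $\Theta(L)$ is the projector of Lemma \ref{lower}.
\end{Prop}
\begin{proof}
By (\ref{frame}), the Euclidean inner products of $x_kQ$ with $x_kH$ add up to $d\langle Q,H\rangle=d\langle\theta,H_0\rangle$, and $\sum_k|x_kH|^2=d\|H\|^2$. Expand the squared norms of the projections of the rows (\ref{data}) onto $L$. By (\ref{eta}), (\ref{identity}) and the Cauchy--Schwarz inequality, every admissible $L$ satisfies
\begin{equation}\label{expand}
F(L)=\ell(\theta)-\frac{\eta^2}\tau+O(\eta\delta^{-2}+\tau\delta^{-4}).
\end{equation}

(1) Apart from $-\eta^2/\tau$, the right side is $O(\delta^{-2})$. So $F(L)\ge0$ implies $\eta^2=O(\delta^6)$. For $\Theta=\Theta(L)$, Lemma \ref{round} gives $\ell(\theta)=\ell(\Theta)+O(\delta)$ and $\|\Theta C\Theta\|\le\delta^2$. Apply Lemma \ref{upper}.

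(2) Write $\vartheta=G^\T G$, where $G$ is a real $r\times2r$ matrix with orthonormal rows. Let $B=(G\otimes I)\Gamma^{1/2}$. Then $L=\Lambda^{2r}\Theta\Gamma^{1/2}$ has dimension $ra$ and lies in the range of $\Pi$. Its rows have common kernel $\ker B$. Since $\Theta C\Theta=0$, we have $BB^\T=I$. So $Q=B^\T B=\Gamma^{1/2}\Theta\Gamma^{1/2}$ and $\tr Q=rb$. Finally, $x_kQ=t_k\Theta\Gamma^{1/2}\in L$, so $Px_k=x_kQ$. Thus $\eta=0$ and $\theta=\Theta$. Apply (\ref{expand}) and Lemma \ref{lower}.
\end{proof}

\subsection{Hardness of Approximation}

To obtain a constant gap, we must encode a large graph while $N$ stays fixed. We use the fact that a matrix which almost commutes with the generators of an expanding group is close to the commutant. This is the idea behind quantum expanders \cite{Ha08}.

\begin{Lem}\label{cut}
Let $N=11$ and fix $0<\gamma<1$. Given a graph with $\nu$ vertices, maximum degree three and maximum cut size $\omega$, one can construct an instance in polynomial time such that
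$$\varphi(p)\le\frac{13}2+\frac{\gamma\omega}\nu+O(\gamma^2)$$
for all configurations, and $\varphi(p)=\frac{13}2+\frac{\gamma\omega}\nu$ for some real configuration.
\end{Lem}
\begin{proof}
Split the edges greedily into five matchings. Let $\pi_1,\dots,\pi_5$ be the $\nu\times\nu$ permutation matrices that exchange matched vertices. Let $q$ be the least prime with $q\ge\max\{\nu,\gamma^{-2}\}$, and let $d=\nu(q+1)$. Let $G_1$ and $G_2$ be the permutation matrices of $g_1$ and $g_2$ on the projective line over $\mathbb F_q$. We assign a weight $w_{ij}$ and a $d\times d$ permutation matrix $M_{ij}$ to the following pairs:
$$\begin{array}{l|c|l}
(i,j)&w_{ij}&M_{ij}\\\hline
(i,i+1),\ 1\le i\le10&1&I\\
(1,4)&1&I\otimes G_1\\
(1,6)&1&I\otimes G_2\\
(1,8)&1&\diag(G_1,G_1^2,\dots,G_1^\nu)\\
(1,2l+1),\ 1\le l\le5&\gamma&\pi_l\otimes I
\end{array}$$
For each listed pair, let $Z_{ij}=\sqrt{w_{ij}}M_{ij}$, and let the pair contribute $-w_{ij}/2$ to $h_i$ and $w_{ij}/2$ to $h_j$. The other $Z_{ij}$ are zero. Put $R_i=2p_i-I$, $(X,Y)=\ntr(X^\T Y)$ and $\|X\|_e^2=(X,X)$. Then $\|R_i\|_\op\le1$, and
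$$\varphi(p)=\frac14\sum w_{ij}\Big(1-\big(R_i,M_{ij}R_jM_{ij}^\T\big)\Big).$$
For a cut given by $\sigma\in\{\pm1\}^\nu$, take $R_i=(-1)^{i-1}\diag(\sigma)\otimes I$. The thirteen pairs of weight one contribute $13/2$. The other five contribute $\gamma/\nu$ times the size of the cut. This proves the second claim.

Now take any configuration, and write the contribution of the pairs of weight one as $13/2-\zeta^2/4$, where $0\le\zeta=O(1)$. We use the identity
$$1+(X,Y)=\tfrac12\|X+Y\|_e^2+\tfrac12(1-\|X\|_e^2)+\tfrac12(1-\|Y\|_e^2).$$
It shows that $1-\|R_1\|_e^2=O(\zeta^2)$, that $R_i=(-1)^{i-1}R_1+O(\zeta)$, and that $R_1$ commutes with $M_{14}$, $M_{16}$ and $M_{18}$ up to $O(\zeta)$.

By Theorem \ref{selberg}, $R_1$ is within $O(\zeta)$ of its average under conjugation by $SL_2(\mathbb F_q)$. This group is doubly transitive on the projective line. So the average has the form $R'\otimes(I-P_0)+R''\otimes P_0$, where $P_0$ projects onto the constant vectors, and $R',R''\in M_\nu(\mathcal D)$ are symmetric contractions. Since $P_0$ has rank one and $q\ge\gamma^{-2}$, we obtain $R_1=R'\otimes I+O(\zeta+\gamma)$.

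For distinct $x,y\le\nu$, the translation $G_1^{x-y}$ has one fixed point, so $\|G_1^x-G_1^y\|_F^2=2q\ge q+1$. Hence the norm of the commutator of $R'\otimes I$ with $M_{18}$ is at least the norm of the part of $R'\otimes I$ that comes from the off-diagonal entries of $R'$. The diagonal entries of $R'$ are symmetric elements of $\mathcal D$, so they are real numbers $\xi_x\in[-1,1]$. Thus
$$R_1=\diag(\xi)\otimes I+O(\zeta+\gamma),\qquad\frac1\nu\sum_x(1-|\xi_x|)\le\frac1\nu\sum_x(1-\xi_x^2)=O(\zeta+\gamma).$$
Rounding each $\xi_x$ to a nearest sign, we see that the five remaining pairs contribute at most $\gamma\omega/\nu+O(\gamma\zeta+\gamma^2)$. Since $-\zeta^2/4+O(\gamma\zeta)\le O(\gamma^2)$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Build $D$ from the instance of Lemma \ref{cut}. Define $F^\#$ by putting $\dist(D,\mathcal X_r)^2$ in place of $\err(L)$ and $F^\#$ in place of $F(L)$ in (\ref{score}). The second inclusion in (\ref{sandwich}), Proposition \ref{sim}(1) and $\varphi(0)=0$ give $F^\#\le\max\varphi+O(\delta)$. The first inclusion, (\ref{varpro}) and Proposition \ref{sim}(2) give $F^\#\ge\varphi(p)-O(\delta)$ for every real $p$. Hence
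$$F^\#=\frac{13}2+\frac{\gamma\omega}\nu+O(\gamma^2+\delta).$$
We have $\|D\|_F^2=O(d)$. So an estimate of $\dist(D,\mathcal X_r)^2$ with error $\epsilon\|D\|_F^2$ determines $\omega/\nu$ with error
$$O\Big(\gamma+\frac\delta\gamma+\frac\epsilon{\tau\gamma}\Big).$$
Choose the rational constants $\gamma$, $\delta$ and $\epsilon$, in this order, so that this is less than the number $\epsilon_0$ of Theorem \ref{maxcut}.

It remains to make the input rational. The fixed objects $e$, $e'$, $c$, $\hat c$ and $\kappa$ can be chosen with real algebraic coordinates, since their construction works over any real closed field. Up to a permutation, $\Gamma$ and $\Phi$ are direct sums of copies of $N$ fixed matrices. So $D$ and $\ell_0$ can be approximated in polynomial time. Replace $D$ by a rational matrix within Frobenius distance $\epsilon$. The distance to a set is $1$-Lipschitz, so this changes the squared distance by $O(\epsilon d)$, which is absorbed in the error above.
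\end{proof}

\subsection{Spurious Local Minimizers}

The set $\mathcal R_r$ need not be closed. We therefore find a second peak of $F$ in a compact set of subspaces, and then show that it comes from actual factors.

\begin{proof}[Proof of Theorem \ref{main}(3)]
Take $N=2$, $d=1$, $Z_{12}=1$ and $(h_1,h_2)=(-\frac13,\frac13)$. Then $r=2$ and $D\in W^{8a\times4b}$. The configurations form the square $[0,1]^2$, and
$$\varphi(p)=\frac29+\Big(\frac13-p_1\Big)\Big(p_2-\frac23\Big),\qquad\varphi(0,1)=\frac13,\qquad\varphi(1,0)=\frac23.$$
Let $L_{01}$ and $L_{10}$ be the subspaces that Proposition \ref{sim}(2) gives for these two corners.

Let $\mathcal O$ be the set of spaces $\Lambda^2B$ with $B$ surjective. It is an orbit of $GL_n(\R)$ in the Grassmannian of $2a$-dimensional subspaces of $W^n$. Being semialgebraic, it contains a nonempty relatively open subset of its closure $\overline{\mathcal O}$. Being an orbit, it is then open in $\overline{\mathcal O}$. For any $L$, the matrix $Q$ projects onto the range of $\sum x^\T x$, summed over an orthonormal basis of $L$. This sum is continuous in $L$. Hence every $L\in\overline{\mathcal O}$ has $\tr Q\le2b$ and is admissible.

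Let $\mathcal K$ be the connected component of $\{L\in\overline{\mathcal O}:F(L)\ge\frac14\}$ that contains $L_{01}$. It is compact. On $\mathcal K$ we have $\eta=O(\delta^3)$. So $\tr Q=2b$ by (\ref{eta}), and the eigenvalues of $\E\theta$ stay away from $\frac12$ by Lemma \ref{round}. It follows that $Q$ and $\Theta(L)$ are continuous on $\mathcal K$. On the line $p_1=\frac13$ we have $\varphi=\frac29<\frac14$. By Proposition \ref{sim}(1) and connectedness, $p_1(\Theta(L))<\frac13$ throughout $\mathcal K$. Therefore
\begin{equation}\label{gap}
\max_{\mathcal K}F\le\frac13+O(\delta)<F(L_{10}).
\end{equation}

We claim that $\mathcal K\subseteq\mathcal O$ for small $\delta$. Let $\mathcal G$ be the set of projectors in $M_4(\A)$ that are conjugate to $\diag(I,I,0,0)$ by an invertible element of $M_4(\A)$. Two nearby projectors $\Theta$ and $\hat\Theta$ are conjugate by $\Theta\hat\Theta+(I-\Theta)(I-\hat\Theta)$. So $\mathcal G$ is open and closed in the compact set of all projectors of $M_4(\A)$. It contains $\Theta(L_{01})$, and hence $\Theta(L)$ for all $L\in\mathcal K$. Invertible elements of $M_4(\A)$ preserve $\Lambda^4$, so $\Lambda^4\Theta\Gamma^{1/2}\in\mathcal O$ for every $\Theta\in\mathcal G$.

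Suppose that the claim fails along a sequence $\delta\to0$, and choose $L\in\mathcal K\setminus\mathcal O$ for each term. The objects $\mathcal O$, $\mathcal G$, $\Gamma$ and $t_k$ do not depend on $\delta$. Along a subsequence, $L\to L_\infty\in\overline{\mathcal O}\setminus\mathcal O$ and $\Theta(L)\to\Theta_\infty\in\mathcal G$. By (\ref{eta}), the rows $x_kQ=t_k\theta\Gamma^{1/2}$ are within $\eta$ of $L$. By Lemma \ref{round}, they tend to $t_k\Theta_\infty\Gamma^{1/2}$. Thus $L_\infty$ contains $\Lambda^4\Theta_\infty\Gamma^{1/2}\in\mathcal O$. The dimensions are equal, so $L_\infty\in\mathcal O$. This contradiction proves the claim.

Fix a small $\delta$. Let $\Lambda^2B^\#$, with $B^\#$ surjective, maximize $F$ on $\mathcal K$, and let $A^\#$ attain (\ref{varpro}). The maximum exceeds $\frac14$. So a small ball around $B^\#$ is mapped into $\mathcal K$ by the continuous map $B\mapsto\Lambda^2B$. By (\ref{varpro}), $\mathbf Z^\#=(A^\#,B^\#)$ is a local minimizer of $f$. By (\ref{gap}), it is not global.

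The statement on the iteration follows from the usual \L ojasiewicz argument \cite{AB09,CQZX20}. The map $\mathbf Z\mapsto\mathbf Z^+$ in (\ref{alg}) is continuous and fixes $\mathbf Z^\#$. Let $f^\#=f(\mathbf Z^\#)$. Near $\mathbf Z^\#$ we have $f(\mathbf Z^+)\ge f^\#$ and, for some constants $K,K'$ and $\beta\in[\frac12,1)$,
$$f(\mathbf Z)-f(\mathbf Z^+)\ge\frac\lambda2\|\mathbf Z^+-\mathbf Z\|_F^2,\qquad(f(\mathbf Z)-f^\#)^\beta\le K\|\nabla f(\mathbf Z)\|_F\le K'\|\mathbf Z^+-\mathbf Z\|_F.$$
The middle inequality is the \L ojasiewicz inequality for the polynomial $f$. The other two come from the optimality of the steps in (\ref{alg}). Put $\psi=(f-f^\#)^{1-\beta}$. By concavity, $\|\mathbf Z^+-\mathbf Z\|_F\le K''(\psi(\mathbf Z)-\psi(\mathbf Z^+))$ for a constant $K''$. By induction, a sequence that starts at a point $\mathbf Z^{(0)}$ close enough to $\mathbf Z^\#$ stays in this neighborhood and has length at most $K''\psi(\mathbf Z^{(0)})$. It converges to a point with value at least $f^\#$, which is not a global minimizer.
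\end{proof}

\section{Concluding Remarks}

The rank two in Theorem \ref{main}(3) cannot be lowered. Suppose that $|\mu(u,v)|=|u|\,|v|$ for some Euclidean norms, as for the octonions. For $r=1$ we then have $\|AB\|_F=\|A\|_F\|B\|_F$. So, up to a constant, $f$ is the objective of a real rank one approximation problem, and it has no spurious local minimizers.

The negative results are worst case statements. The rank grows with the input in Theorem \ref{main}(2), the constant $\epsilon$ is small and depends on the product, and the channel values of our data matrices have both signs. The results carry over to inpainting models, which contain full observation as a special case. The positive result does not, since missing entries make even the real problem NP-hard \cite{GG11}.

Within these limits, the theorem explains the choice made in \cite{CQZX20}. Among algebras with a unit, associativity and the gradient formula used there are exactly what rules out spurious local minimizers. Three natural ways of adapting the quaternion model to color images, namely weighting the channels, ignoring the real part and forcing the real part to vanish, all make it NP-hard. It would be useful to know the best approximation factor that can be reached in polynomial time for these three models.

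\end{document}
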